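\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A short proof of the capacitance criterion for transient stability of ad hoc dc microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An ad hoc microgrid is wired together by its users, so its stability has to follow from the ratings of its components. Cavanagh, Belk and Turitsyn obtained such a guarantee for connected networks of resistive-inductive lines, ideal sources at a common voltage, and constant power loads, with bounded total resistance and sufficiently small total demand. If every load capacitance exceeds two explicit thresholds, a network resting at its high voltage equilibrium settles at a stable equilibrium after any one load switches. We give a short, self-contained proof of this theorem with the same thresholds. The Lyapunov function is the original one, but we need no solvability theorem for the power flow equations, no convexity, and no quasi-gradient form of the dynamics. One two-sided inequality supplies the network estimates, and the new equilibrium is found at the end of the argument, as the lowest point of an invariant set.
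\end{abstract}

\begin{IEEEkeywords}
Constant power loads, Lyapunov methods, Microgrids, Transient stability
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{mall} dc grids can supply communities that the bulk power system does not reach, and they are easiest to deploy when residents can connect the sources and loads themselves \cite{ugrid}. The designer of such an \textit{ad hoc microgrid} never sees the finished network. Stability must therefore be built into the individual units.

The main obstacle is that a regulated load draws more current as its voltage falls, and together with line inductance this can produce growing oscillations \cite{emadi}. For a given network, regions of attraction can be estimated by Hamiltonian methods \cite{pch} or by matrix inequalities \cite{liu}. Certificates that hold for every topology are known for small perturbations \cite{belk,chevalier}. For the large perturbation caused by switching a load, Cavanagh, Belk and Turitsyn \cite[Theorem 3]{cbt} showed that two lower bounds on each load capacitance suffice, provided that total resistance and total demand are suitably limited.

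Their proof is the only one we know. It first locates the equilibria with a power flow theorem of Simpson-Porco, D\"orfler and Bullo \cite{collapse}. A Hessian estimate then shows that the new equilibrium minimizes a Brayton-Moser potential \cite{bm}, whose decay follows from a quasi-gradient representation derived in \cite{belk}. Finally, the value of the potential after the event is compared with its values at the lowest permitted voltage.

We keep the potential and the final comparison, and show that the three preparatory results can be dropped. The comparison already confines the state to a compact invariant set. The lowest point of that set cannot move, so it is an equilibrium, and neither its existence nor its minimality needs a separate proof. The remaining quantitative facts about the network come from one inequality, Eq. \eqref{eq:key}, and the decay is checked by differentiating the circuit equations once. The outcome is Theorem \ref{thm:main}, which is the theorem of \cite{cbt} with its conditions \eqref{eq:C1} and \eqref{eq:C2} unchanged.

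\section{Models and Notation}

We use the model of \cite{cbt}. The buses $\mathcal{V}$ of a finite graph are divided into sources $\mathcal{S}$ and loads $\mathcal{L}$, and the lines $\mathcal{E}$ are oriented arbitrarily. For a line $\alpha$ from $k$ to $l$, put $(\nabla v)_\alpha = v_k - v_l$. Then $(\nabla^\top i)_k$ is the net current leaving bus $k$ through the lines. Sources are held at $v_k = V_0>0$, while the line currents and load voltages obey
\begin{align}
 L_\alpha \dot{i}_\alpha + R_\alpha i_\alpha &= (\nabla v)_\alpha, & \alpha &\in \mathcal{E}, \label{eq:line}\\
 C_k \dot v_k + \frac{p_k}{v_k} + (\nabla^\top i)_k &= 0, & k &\in \mathcal{L}. \label{eq:load}
\end{align}
Here $R_\alpha, L_\alpha, C_k > 0$ and $p_k \geq 0$. The state is $x = (i, v_\mathcal{L})$, with all voltages positive. Through \eqref{eq:line} and \eqref{eq:load} we regard $\dot{i}$ and $\dot v$ as functions of $x$. We write $\tau_\alpha = L_\alpha/R_\alpha$ and $p_\Sigma = \sum_k p_k$, and $V_0 - v$ denotes the vector with entries $V_0 - v_k$.

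Let $Y = \nabla^\top \mathrm{diag}(R_\alpha^{-1}) \nabla$ be the conductance matrix, which annihilates constant vectors. A state is an equilibrium exactly when $i_\alpha = (\nabla v)_\alpha/R_\alpha$ on every line and
\begin{equation}\label{eq:flow}
 (Yv)_k = -\frac{p_k}{v_k}, \quad k \in \mathcal{L}.
\end{equation}
We call it a \textit{high voltage equilibrium} if all $v_k \geq V_0/2$.

In a \textit{single-load switching event}, one load $\kappa$ changes its power from $p_\kappa^-$ to $p_\kappa^+$ at $t=0$, and the state is continuous. Superscripts $-$ and $+$ refer to the loading before and after the event.

\section{The Two Bus System}\label{sec:twobus}

The quantities in the theorem are easiest to understand when one source feeds one load through a line of resistance $R_{\max}$ and time constant $\tau$. The equilibria solve $v(V_0 - v) = R_{\max}\, p$. For $p < P_0 = V_0^2/(4R_{\max})$, let $V_\mathrm{high}(p) \in (V_0/2, V_0]$ be the larger root, so that
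\begin{equation}\label{eq:nose}
 V_0 - V_\mathrm{high}(p) = \frac{R_{\max}\, p}{V_\mathrm{high}(p)}.
\end{equation}
Applying $1 + \tau\, d/dt$ to \eqref{eq:load} eliminates the current:
\begin{equation*}
 \tau C \ddot v + \Big(C - \frac{\tau p}{v^2}\Big) \dot v
 = -\frac{d}{dv}\left[\frac{(V_0 - v)^2}{2R_{\max}} + p \log v\right].
\end{equation*}
This describes a particle of mass $\tau C$ in a potential well. Its friction is positive above a voltage $V_\mathrm{tr}$ if $C > \tau p/V_\mathrm{tr}^2$. A switching event gives the particle a kick, after which it cannot reach $V_\mathrm{tr}$ if its energy is less than
\begin{equation}\label{eq:Gtr}
 \mathcal{G}^+_\mathrm{tr} = \frac{(V_0 - V_\mathrm{tr})^2}{2R_{\max}} + p_\Sigma^+ \log V_\mathrm{tr}.
\end{equation}
It starts from $V_\mathrm{high}^- = V_\mathrm{high}(p_\Sigma^-)$, with potential energy at most
\begin{equation}\label{eq:Gini}
 \mathcal{G}^+_\mathrm{ini} = \frac{(V_0 - V_\mathrm{high}^-)^2}{2R_{\max}} + p_\Sigma^+ \log V_0 .
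\end{equation}
By \eqref{eq:nose}, the first term in \eqref{eq:Gini} equals $p_\Sigma^-(V_0 - V_\mathrm{high}^-)/(2V_\mathrm{high}^-)$, so these two levels agree with those of \cite{cbt}. In a general network, a norm of $V_0 - v$ will take the place of the voltage drop across the single line.

\section{Extension to Arbitrary Networks}

We make four assumptions. First, the graph is connected and contains a source. Second, $\sum_\alpha R_\alpha \leq R_{\max}$ and $\max_\alpha \tau_\alpha \leq \tau$ (in \cite{cbt} this bound is called $\tau_{\max}$). Third, before and after the event, $p_k \leq p_k^{\max}$ and $p_\Sigma \leq P_{\max} < P_0$. Fourth, the lowest voltage permitted in a transient satisfies $V_0/2 \leq V_\mathrm{tr} < V_0$. The definitions of $P_0$, $V_\mathrm{high}$, $\mathcal{G}^+_\mathrm{tr}$ and $\mathcal{G}^+_\mathrm{ini}$ are those of Section \ref{sec:twobus}.

We first prove the network inequality (Lemma \ref{lem:key}) and apply it to equilibria (Lemma \ref{lem:eq}). We then derive the energy balance (Lemma \ref{lem:energy}) and combine the three in Theorem \ref{thm:main}.

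For a vector $w$ on the buses that vanishes at the sources, define
\begin{equation*}
 \|w\|^2 = R_{\max} \sum_{\alpha \in \mathcal{E}} \frac{(\nabla w)_\alpha^2}{R_\alpha} = R_{\max}\, w^\top Y w .
\end{equation*}

\begin{lemma}\label{lem:key}
Every such $w$ satisfies
\begin{equation}\label{eq:key}
 \max_k |w_k| \;\leq\; \|w\| \;\leq\; R_{\max} \sum_{k \in \mathcal{L}} |(Yw)_k| .
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy-Schwarz inequality along a simple path $\Pi$ from $k$ to a source gives
\begin{equation*}
 w_k^2 \leq \sum_{\alpha \in \Pi} R_\alpha \sum_{\alpha \in \Pi} \frac{(\nabla w)_\alpha^2}{R_\alpha} \leq \|w\|^2 .
\end{equation*}
Using this in $\|w\|^2 = R_{\max} \sum_{k \in \mathcal{L}} w_k (Yw)_k$ gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:eq}
Each loading has at most one high voltage equilibrium. With $V_\mathrm{high} = V_\mathrm{high}(p_\Sigma)$, any such equilibrium satisfies
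\begin{equation*}
 V_\mathrm{high} \leq v_k \leq V_0, \qquad \|V_0 - v\| \leq V_0 - V_\mathrm{high}.
\end{equation*}
\end{lemma}
\begin{proof}
If the set $\{k : v_k > V_0\}$ were nonempty, a positive net current would flow out of it. This contradicts \eqref{eq:flow}, because the set contains only loads.

Let $m = \min_k v_k$. By \eqref{eq:flow} and \eqref{eq:key},
\begin{equation*}
 V_0 - m \leq \|V_0 - v\| \leq \frac{R_{\max}\, p_\Sigma}{m}.
\end{equation*}
Thus $m(V_0 - m) \leq R_{\max}\, p_\Sigma$, which for $m \geq V_0/2$ means $m \geq V_\mathrm{high}$. The right-hand side of the display is then at most $V_0 - V_\mathrm{high}$, by \eqref{eq:nose}.

If $v'$ is another high voltage equilibrium, then $w = v - v'$ has $(Yw)_k = p_k w_k/(v_k v_k')$ at the loads. Now \eqref{eq:key} gives $\|w\| \leq (p_\Sigma/P_0)\|w\|$, so $w = 0$.
\end{proof}

Put $\rho = \|V_0 - v\|$. In this notation the potential of \cite{belk,cbt} is
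\begin{align*}
 \mathcal{P} &= \frac{\rho^2}{2R_{\max}} + \sum_{k \in \mathcal{L}} p_k \log v_k + \mathcal{K},\\
 \mathcal{K} &= \frac{\tau}{2} \sum_{k \in \mathcal{L}} C_k \dot v_k^2 + \frac12 \sum_{\alpha \in \mathcal{E}} (\tau - \tau_\alpha) L_\alpha \dot{i}_\alpha^2 \;\geq\; 0 .
\end{align*}

\begin{lemma}\label{lem:energy}
While the load powers are constant,
\begin{equation}\label{eq:decay}
 \dot{\mathcal{P}} = -\sum_{k \in \mathcal{L}} \Big(C_k - \frac{\tau p_k}{v_k^2}\Big) \dot v_k^2 - \sum_{\alpha \in \mathcal{E}} (\tau - \tau_\alpha) R_\alpha \dot{i}_\alpha^2 .
\end{equation}
\end{lemma}
\begin{proof}
Apply $1 + \tau\, d/dt$ to \eqref{eq:load}, multiply by $\dot v_k$, and sum over the loads. With $e = \nabla v$, and since $\dot v$ vanishes at the sources, we get
\begin{multline*}
 \frac{d}{dt} \sum_k \Big(\frac{\tau}{2} C_k \dot v_k^2 + p_k \log v_k\Big) + \sum_\alpha \dot e_\alpha (i_\alpha + \tau \dot{i}_\alpha)\\
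 = -\sum_k \Big(C_k - \frac{\tau p_k}{v_k^2}\Big) \dot v_k^2 .
\end{multline*}
By \eqref{eq:line} and its time derivative,
\begin{equation*}
 \dot e_\alpha (i_\alpha + \tau \dot{i}_\alpha) = \frac{e_\alpha \dot e_\alpha}{R_\alpha} + (\tau - \tau_\alpha)\, \dot{i}_\alpha \big(L_\alpha \ddot{i}_\alpha + R_\alpha \dot{i}_\alpha\big).
\end{equation*}
Substituting this, and using $\sum_\alpha e_\alpha^2/R_\alpha = \rho^2/R_{\max}$, gives \eqref{eq:decay}.
\end{proof}

\begin{theorem}[Cavanagh, Belk and Turitsyn]\label{thm:main}
Under the four assumptions above, suppose that every load $k$ satisfies
\begin{align}
 C_k &> \frac{\tau p_k^{\max}}{V_\mathrm{tr}^2}, \label{eq:C1}\\
 C_k &> \max_{p_\Sigma^-,\, p_\Sigma^+} \frac{\tau}{2(\mathcal{G}^+_\mathrm{tr} - \mathcal{G}^+_\mathrm{ini})} \left(\frac{p_\Sigma^- - p_\Sigma^+}{V_\mathrm{high}^-}\right)^2 . \label{eq:C2}
\end{align}
The maximum is over $p_\Sigma^\pm \in [0, P_{\max}]$ with $|p_\Sigma^+ - p_\Sigma^-| \leq p_k^{\max}$. As in \cite[Remark 1]{cbt}, condition \eqref{eq:C2} includes the requirement that its denominator be positive.

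If a single-load switching event occurs at a high voltage equilibrium, then the solution exists for all $t \geq 0$ and keeps every $v_k > V_\mathrm{tr}$. The new loading has exactly one high voltage equilibrium, this equilibrium is asymptotically stable, and the solution converges to it.
\end{theorem}

\begin{proof}
Both conditions are strict, so we may increase $\tau$ slightly and assume $\tau > \tau_\alpha$ on every line. The dynamics and $\mathcal{P}$ refer to the new loading.

\textit{The initial state.} Just after the event all components of $\dot x$ vanish except $\dot v_\kappa = (p_\Sigma^- - p_\Sigma^+)/(C_\kappa v_\kappa)$. Lemma \ref{lem:eq} for the old loading, followed by \eqref{eq:C2}, gives
\begin{equation}\label{eq:start}
 \mathcal{P}(x(0)) \leq \mathcal{G}^+_\mathrm{ini} + \frac{\tau}{2C_\kappa}\left(\frac{p_\Sigma^- - p_\Sigma^+}{V_\mathrm{high}^-}\right)^2 < \mathcal{G}^+_\mathrm{tr}.
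\end{equation}
Also $\rho(0) \leq V_0 - V_\mathrm{high}^- < V_0 - V_\mathrm{tr}$, where the last step follows from $\mathcal{G}^+_\mathrm{ini} < \mathcal{G}^+_\mathrm{tr}$ on comparing \eqref{eq:Gtr} with \eqref{eq:Gini}. Fix $c$ with $\mathcal{P}(x(0)) < c < \mathcal{G}^+_\mathrm{tr}$. Then $x(0)$ lies in
\begin{equation*}
 \Omega = \{x : \rho \leq V_0 - V_\mathrm{tr},\ \mathcal{P}(x) \leq c\}.
\end{equation*}

\textit{The invariant set.} Wherever $\rho \leq V_0 - V_\mathrm{tr}$, Lemma \ref{lem:key} gives $v_k \geq V_0 - \rho \geq V_\mathrm{tr}$. In that region \eqref{eq:decay} and \eqref{eq:C1} give $\dot{\mathcal{P}} < 0$ except at equilibria, and
\begin{equation}\label{eq:wall}
 \mathcal{P} \geq \frac{\rho^2}{2R_{\max}} + p_\Sigma^+ \log V_\mathrm{tr} + \mathcal{K}.
\end{equation}
At $\rho = V_0 - V_\mathrm{tr}$ the right-hand side is at least $\mathcal{G}^+_\mathrm{tr} > c$. A solution starting in $\Omega$ therefore never attains this value of $\rho$. It stays in $\Omega$, with every $v_k > V_\mathrm{tr}$. On $\Omega$ the voltages are bounded, \eqref{eq:wall} bounds $\dot{i}$, and then \eqref{eq:line} bounds $i$. Hence the closed set $\Omega$ is compact, and these solutions exist for all $t \geq 0$.

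\textit{The limit.} Let $x^*$ minimize $\mathcal{P}$ on $\Omega$. It is an equilibrium, since otherwise the solution through it would lower $\mathcal{P}$ without leaving $\Omega$. By Lemma \ref{lem:eq} it is the only equilibrium in $\Omega$, and hence the only minimizer. It is interior to $\Omega$, because both defining inequalities are strict there. The sets
\begin{equation*}
 \{x \in \Omega : \mathcal{P}(x) \leq \mathcal{P}(x^*) + \varepsilon\}, \quad \varepsilon > 0,
\end{equation*}
are thus compact, forward invariant neighborhoods shrinking to $x^*$, so $x^*$ is stable. On the part of $\Omega$ outside any one of them, $\dot{\mathcal{P}}$ is bounded above by a negative constant, by compactness. Every solution in $\Omega$ therefore enters each of these sets, and so converges to $x^*$.
\end{proof}

\begin{remark}
Condition \eqref{eq:C2} enters only through \eqref{eq:start}, for the event that actually occurs. Under \eqref{eq:C1}, the same proof covers several loads switching at once if
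\begin{equation*}
 \mathcal{G}^+_\mathrm{ini} + \sum_{k \in \mathcal{L}} \frac{\tau}{2C_k}\left(\frac{p_k^- - p_k^+}{V_\mathrm{high}^-}\right)^2 < \mathcal{G}^+_\mathrm{tr}.
\end{equation*}
\end{remark}

\begin{remark}
The bound on total resistance is used only in Lemma \ref{lem:key}. It is enough that each load be joined to some source by a path of resistance at most $R_{\max}$.
\end{remark}

The statement in \cite{cbt} calls the initial state a stable equilibrium, and its proof takes this to mean the high voltage one. The next lemma is not needed above. It shows that the literal reading is covered too. Related results for static notions of voltage stability appear in \cite{matveev,jeeninga}.

\begin{lemma}
Under the four assumptions, every Lyapunov stable equilibrium is a high voltage equilibrium.
\end{lemma}
\begin{proof}
For $s \geq 0$ and $w$ vanishing at the sources, consider the quadratic form
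\begin{equation*}
 H_s(w) = \sum_\alpha \frac{(\nabla w)_\alpha^2}{R_\alpha + sL_\alpha} + \sum_{k \in \mathcal{L}} \Big(sC_k - \frac{p_k}{v_k^2}\Big) w_k^2 .
\end{equation*}
It is positive definite for large $s$. If $H_0$ took a negative value, the matrix of $H_s$ would have a null vector $w \neq 0$ for some $s > 0$. Together with the currents $(\nabla w)_\alpha/(R_\alpha + sL_\alpha)$, this is an eigenvector of the linearized dynamics with eigenvalue $s$, contradicting stability.

Hence $H_0(u) \geq 0$ for $u = V_0 - v$. With $D = u^\top Y u$ and $z_k = u_k/v_k$, this says $\sum_k p_k z_k^2 \leq D$, while \eqref{eq:flow} gives $D = \sum_k p_k z_k$. From $2z_k \leq 1 + z_k^2$ we get $D \leq p_\Sigma$. So $\|u\|^2 \leq R_{\max}\, p_\Sigma < V_0^2/4$, and Lemma \ref{lem:key} gives $v_k > V_0/2$.
\end{proof}

\section{Discussion}

Three parts of the original proof are no longer needed.
\begin{enumerate}
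\item \textit{The power flow theorem} (\cite[Lemma 1]{cbt}, quoted from \cite{collapse}). The old equilibrium is given, so it only has to be estimated. The new one is produced by minimizing over $\Omega$.
\item \textit{Convexity} (\cite[Theorem 1 and Corollary 1]{cbt}). Its role was to make the equilibrium a strict minimum of $\mathcal{P}$. Invariance and uniqueness already force this.
\item \textit{The quasi-gradient representation} (quoted in \cite{cbt} from \cite{belk}). Only the scalar identity \eqref{eq:decay} is used, and it is derived directly.
\end{enumerate}
In addition, the loss formula and the boundary estimate of \cite[Lemma 3 and Theorem 2]{cbt} are absorbed into the two halves of \eqref{eq:key}. We do not recover the auxiliary results themselves, such as solvability of \eqref{eq:flow} for every $p_\Sigma < P_0$, and we do not lower the capacitance thresholds.

The individual tools have earlier sources. The potential is from \cite{belk}, and the comparison of $\mathcal{G}^+_\mathrm{ini}$ with $\mathcal{G}^+_\mathrm{tr}$ is from \cite{cbt}. The left half of \eqref{eq:key} is the classical effective resistance bound, which both papers use in the form of Jensen's inequality. The quadratic inequality for the lowest voltage is obtained in \cite{belk} from the impedance matrix, and uniqueness by a contraction estimate is familiar from \cite{bolognani}. The operator $1 + \tau\, d/dt$ is Popov's multiplier, and the end of the proof of Theorem \ref{thm:main} is Lyapunov's direct method \cite{khalil}. Storage functions built from time derivatives go back to Krasovskii and are applied to dc networks in \cite{zip}. Our contribution is to reverse the order of the deduction and to reduce the network estimates to \eqref{eq:key}.

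\section{Design Consequences and Path Forward}

The design procedure of \cite{cbt} now rests on an elementary argument. A designer fixes $V_0$, $V_\mathrm{tr}$, $R_{\max}$, $\tau$ and $P_{\max}$ so that the denominator in \eqref{eq:C2} is positive, and sizes each capacitor by \eqref{eq:C1} and \eqref{eq:C2}. By Lemma \ref{lem:eq}, the steady voltages after an event are at least $V_\mathrm{high}(P_{\max})$.

Theorem \ref{thm:main} assumes ideal sources and a network at rest when the event occurs. Two natural next steps are to bound the waiting time needed between successive events uniformly over topologies, and to see whether the same argument can accommodate sources with their own control dynamics.

\end{document}
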